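# On the logarithmic and linear worst-case iteration counts of the adaptive deterministic block coordinate descent method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive deterministic block coordinate descent method with momentum (mADBCD) of Tan, Deng, Qiu and Guo updates the coordinates at which the normal-equation residual reaches its root mean square. We ask how its iteration count depends on the number $n$ of columns when the condition number is at most $K$. The dependence changes from logarithmic to linear within a short interval of $K$. For zero or sufficiently small fixed momentum, the worst-case number of iterations needed to halve the squared error is $\Theta(\log n)$ if $1<K<2.147\ldots$, and $\Theta(n)$ if $K>1+\sqrt2=2.414\ldots$. Without momentum we also determine the joint order in $n$ and $K$ in both ranges. In the second range it is $nK^2$, and the slow convergence lasts forever. Finally, every fixed momentum parameter below one admits problems of bounded condition number that need $\Omega(n)$ iterations.

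**Keywords:** Linear least-squares problem, Block coordinate descent method, Heavy ball method, Worst-case complexity

## 1 Introduction

Consider the linear least-squares problem
$$\min_{x\in\mathbb R^n}\|b-Ax\|_2, \tag{1.1}$$
where $A\in\mathbb R^{m\times n}$ has full column rank. Its solution $x_\star$ satisfies $A^TAx_\star=A^Tb$. Throughout, $K$ is an upper bound for $\operatorname{cond}(A)=\sigma_{\max}(A)/\sigma_{\min}(A)$.

### 1.1 The coordinate descent methods

Leventhal and Lewis [1] proved linear convergence of randomized coordinate descent, and Bai and Wu [2] introduced a greedy randomized version for (1.1). Lower bounds are known for several single-coordinate rules. Stich, Raj and Jaggi [3] gave examples on which steepest coordinate selection gains only a constant factor over uniform sampling. Sun and Ye [4] determined how much slower cyclic selection can be than random selection. Methods that change one coordinate at a time need at least $n$ iterations on a general problem.

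### 1.2 The block coordinate descent methods

Block methods try to avoid this factor. Nutini, Laradji and Schmidt [5] analysed greedy blocks of prescribed size, and Chen and Huang [6] combined a threshold rule with an exact line search. Tan, Deng, Qiu and Guo [7] took the root mean square of $s_k=A^T(b-Ax_k)$ as the threshold and added Polyak's momentum [8] with parameter $\beta$. For $\beta=0$, their analysis contracts the squared error at step $k$ by the factor
$$1-\frac{|\tau_k|\,\sigma_{\min}^2(A)}{n\,\sigma_{\max}^2(A_{\tau_k})},$$
where $\tau_k$ is the selected block. Their hypothesis for $\beta>0$ forces $\beta<|\tau_k|/n$.

Since only $|\tau_k|\ge1$ is guaranteed, this gives $O(nK^2)$ iterations per digit. Yet the iteration counts in Tables 1 and 2 of [7] hardly change with $n$. A single block can be small even when $A=I$, so no one-step estimate can explain the difference. The question is *for how many consecutive iterations the root-mean-square rule can keep selecting small blocks*.

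Let $T_\beta(n,K)$ be the worst-case number of iterations needed to halve the squared error, as defined in Section 2. Let $K_*=2.147\ldots$ be the positive solution of $K-K^{-1}=2^{3/4}$. We prove the following orders.

| Range of $K$ | $\beta=0$ | fixed $K$, fixed $0<\beta\le\beta_0(K)$ |
|---|---|---|
| $1<K\le K_0<K_*$ | $\Theta\big(1+\log n/\log\frac{K+1}{K-1}\big)$ | $\Theta(\log n)$ |
| $K\ge K_0>1+\sqrt2$, $n$ large | $\Theta(nK^2)$ | $\Theta(n)$ |

The constants in the middle column depend only on $K_0$. We know of no earlier a priori bound for this rule that is sublinear in $n$, and of no earlier lower bound that grows with $n$. The interval $K_*\le K\le1+\sqrt2$ is not settled here.

Section 2 collects the notation and three lemmas. Sections 3 and 4 treat the logarithmic and linear regimes. Section 5 relates the results to the test problems of [7], and Section 6 concludes.

## 2 Notation and preliminary results

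**Notation.** Put $H=A^TA$ and $\|x\|_H^2=x^THx$. The norm $\|\cdot\|$ is Euclidean. For an index set $I$, $s_I$ is the restriction of $s$ to $I$ and $\mathbf 1_I$ is the indicator vector. The all-ones vector is $\mathbf 1$, the unit vectors are $e_j$, and $\operatorname{sgn}0=1$.

**The mADBCD method.** Let $0\le\beta<1$, $x_{-1}=x_0$ and $\Delta_k=x_k-x_{k-1}$. Iteration $k$ computes
$$\rho_k=\frac{\|s_k\|}{\sqrt n},\qquad \tau_k=\{j:|s_{k,j}|\ge\rho_k\},\qquad \eta_k=\sum_{j\in\tau_k}s_{k,j}e_j,$$
$$\alpha_k=\frac{\|\eta_k\|^2}{\eta_k^TH\eta_k},\qquad d_k=\alpha_k\eta_k,\qquad x_{k+1}=x_k+d_k+\beta\Delta_k .$$
If $s_k=0$, we put $d_k=0$. Thus
$$s_{k+1}=s_k-Hd_k+\beta(s_k-s_{k-1}). \tag{2.1}$$
Every positive definite $H$ and every $s_0$ arise from a problem (1.1): take $A=H^{1/2}$, $b=A^{-1}s_0$ and $x_0=0$.

Define
$$f_k=\|x_k-x_\star\|_H^2=s_k^TH^{-1}s_k,\qquad g_k=\|d_k\|_H^2=d_k^Ts_k,\qquad \theta_k=\frac{\|\eta_k\|^2}{\|s_k\|^2}.$$
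We let $T_\beta(n,K)$ be the least $k$ such that $f_l\le f_0/2$ for all $l\ge k$, all problems with $n\ge2$ columns and $\operatorname{cond}(A)\le K$, and all $x_0$. For $\beta=0$, restarting gives $f_k\le2^{-\lfloor k/T_0\rfloor}f_0$.

The method is invariant under scaling. In the upper bounds we therefore assume that the spectrum of $H$ lies in $[1/K,K]$. With $\Lambda=K+1/K$, we then have $\alpha_k\in[1/K,K]$ and
$$\|y\|^2+\|Hy\|^2\le\Lambda\,y^THy\quad\text{for all }y,\qquad g_k\ge\frac{\theta_kf_k}{K^2},\qquad \theta_k\ge\frac{|\tau_k|}n\ge\frac1n. \tag{2.2}$$
The vector $\xi_k=Hd_k-\eta_k$ is orthogonal to $\eta_k$. Hence (2.2) with $y=d_k$ gives
$$\|d_k\|^2+\|\eta_k\|^2+\|\xi_k\|^2\le\Lambda g_k. \tag{2.3}$$
For the lower bounds we use the triangle inequality in the form
$$\sqrt{f_k}\ge\Big(1-\operatorname{cond}(A)\frac{\|s_k-s_0\|}{\|s_0\|}\Big)\sqrt{f_0}. \tag{2.4}$$

The first lemma says that a small block forces the entries of $s_k$ to have nearly equal moduli.

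**Lemma 2.1.** *Omitting the index $k$, we have for every index set $I$*
$$\|s-\rho\operatorname{sgn}s\|^2\le2\|\eta\|^2,\qquad (|I|+|\tau|)\rho^2\le\|s_I\|^2+\|\eta\|^2 .$$

*Proof.* The numbers $s_j^2-\rho^2$ sum to zero. Their positive parts and their negative parts therefore both sum to $\|\eta\|^2-|\tau|\rho^2$. The first inequality follows from $(|s_j|-\rho)^2\le|s_j^2-\rho^2|$. The second follows by summing $\rho^2-s_j^2$ over $I$. ∎

**The heavy ball energy.** We use the shifted iterates of Ghadimi, Feyzmahdavian and Johansson [9]. Put $\gamma=\beta/(1-\beta)$ and
$$\tilde x_k=x_k+\gamma\Delta_k,\quad F_k=\|\tilde x_k-x_\star\|_H^2,\quad V_k=F_k+\tfrac12\|\Delta_k\|_H^2,\quad G_k=g_k+\|\Delta_k\|_H^2 .$$
Then $\tilde x_{k+1}=\tilde x_k+(1+\gamma)d_k$.

**Lemma 2.2.** *If $\beta\le1/20$, then*
$$|F_k-F_{k+1}-g_k|\le2\beta G_k,\qquad V_k-V_{k+1}\ge\tfrac13G_k,$$
$$\tfrac13f_k\le V_k\le2\big(f_k+\|\Delta_k\|_H^2\big)\le2nK^2G_k .$$
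*In particular, $T_\beta(n,K)=O(nK^2)$.*

*Proof.* Expanding the square gives
$$F_k-F_{k+1}=(1-\gamma^2)g_k-2\gamma(1+\gamma)\Delta_k^THd_k ,$$
which implies the first bound. By convexity,
$$\|\Delta_{k+1}\|_H^2\le g_k/(1-\beta)+\beta\|\Delta_k\|_H^2. \tag{2.5}$$
These two bounds imply the second one. The last chain follows from $\|u+v\|_H^2\le2\|u\|_H^2+2\|v\|_H^2$ and (2.2). Hence $V_{k+1}\le(1-1/(6nK^2))V_k$, and $V_0=f_0$. ∎

To construct examples, we prescribe a trajectory first and find the matrix afterwards, as in performance estimation [10].

**Lemma 2.3.** *Let $\Phi$ be a linear map from a subspace $\mathcal Y\subset\mathbb R^n$ to $\mathbb R^n$, with $y^T\Phi y'=y'^T\Phi y$ for $y,y'\in\mathcal Y$. Suppose that, for some $\mu>0$ and $K\ge1$,*
$$\|\Phi y\|^2+\mu^2\|y\|^2\le(K+1/K)\,\mu\,y^T\Phi y\qquad(y\in\mathcal Y).$$
*Then $\Phi$ extends to a symmetric matrix $H$ with spectrum in $[\mu/K,\mu K]$.*

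*Proof.* The hypothesis says that $\Phi-\frac\mu2(K+1/K)I$ has norm at most $\frac\mu2(K-1/K)$ on $\mathcal Y$. By Krein's theorem [11], a bounded symmetric operator defined on a subspace of a Hilbert space has a self-adjoint extension to the whole space with the same norm. ∎

## 3 The logarithmic regime and its analysis

Put $\nu=\sqrt2-1$ and $\Lambda_*=K_*+1/K_*=\sqrt{4+2\sqrt2}$. The constant $K_*$ comes from the following scalar inequality.

**Lemma 3.1.** *For $\sigma,\sigma'\in\{\pm1\}$, $y\in\mathbb R$ and every integer $\ell\ge1$,*
$$\Lambda_*\,y\,[\nu(\sigma+\sigma')+(\sigma-\sigma')]\le\nu\Big(2\ell+\frac{y^2}{\ell}\Big)+y^2+(\sigma-\sigma')^2 .$$

*Proof.* If $\sigma=\sigma'$, the right side is at least $2|y|\sqrt{2\nu(\ell+\nu)}$, and $2\nu(1+\nu)=\nu^2\Lambda_*^2$. If $\sigma\ne\sigma'$, it is at least $2|y|\sqrt{(1+\nu/\ell)(4+2\nu\ell)}$. Since $\ell+2/\ell\ge3$ for integers $\ell\ge1$, the product under the root is at least $4+6\nu+2\nu^2=\Lambda_*^2$. ∎

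The next lemma is the main step. On a stretch of slow progress, the two end iterations control the sum over the whole stretch.

**Lemma 3.2.** *For $K<K_*$ there is $\delta=\delta(K)\in(0,1/20]$ with the following property. Let $\beta\le\delta$, $a<a'$ and $D=\sum_{k=a}^{a'-1}G_k$. If $D\le\delta V_a$, then*
$$G_a+G_{a'}\ge\delta D .$$

*Proof.* Suppose that $D\le\delta V_a$ and $G_a+G_{a'}<\delta D$. We derive a contradiction for small $\delta$. All constants in $O(\cdot)$ depend only on $K$, and sums over $k$ run from $a$ to $a'-1$.

Put $\Gamma=\sum_kg_k$. Summing (2.5) gives $\Gamma\ge D/3$. Since $\|\Delta_a\|_H^2\le\delta^2V_a$, Lemma 2.2 gives $V_a\le4f_a$. In particular $s_a\neq0$, and we scale the error so that $\rho_a=1$. Then $n/K\le f_a\le Kn$ and $D=O(\delta n)$.

*Step 1: the threshold is almost constant.* Let $a\le l\le a'$. We have $\|\Delta_l\|_H^2\le D$ and $|F_a-F_l|\le2D$. Therefore
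$$2f_l\ge F_l-D\ge V_a-4D ,$$
so $f_l\ge f_a/8$ and $\rho_l^2\ge1/(8K^2)$.

Put $Y_l=\sum_{k=a}^{l-1}d_k$ and $\tilde s_l=s_l-\gamma H\Delta_l$. Then
$$\tilde s_a-\tilde s_l=(1+\gamma)HY_l,\qquad F_a-F_l=(1+\gamma)Y_l^T(\tilde s_a+\tilde s_l). \tag{3.1}$$
Every selected entry has modulus at least $\rho_k$. Thus $\|d_k\|_1\le g_k/\rho_k$ and $\|Y_l\|_1=O(D)$. The entries of $s_a-\eta_a$ have modulus at most one, so
$$Y_l^T\tilde s_a\le\|Y_l\|_1+O(\sqrt D)\,\|Y_l\| .$$
By (3.1),
$$(1+\gamma)^2\|Y_l\|_H^2=2(1+\gamma)Y_l^T\tilde s_a-(F_a-F_l).$$
It follows that $\|Y_l\|=O(\sqrt D)$, and then $\|s_l-s_a\|=O(\sqrt D)$. Consequently
$$\rho_l=1+O(\sqrt\delta),\qquad \sum_k|\tau_k|=O(D). \tag{3.2}$$

*Step 2: an inequality for the whole stretch.* Write $Y=Y_{a'}$, $\sigma=\operatorname{sgn}s_a$ and $\sigma'=\operatorname{sgn}s_{a'}$. The vector $Y$ is supported on $J=\bigcup_k\tau_k$, and $|J|=O(D)$. Lemma 2.1, (3.2) and $G_a+G_{a'}<\delta D$ give
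$$\|(\tilde s_a-\sigma)_J\|+\|(\tilde s_{a'}-\sigma')_J\|=O(\sqrt{\delta D}).$$
Also $F_a-F_{a'}=\Gamma+O(\delta D)$ by Lemma 2.2. Hence (3.1) yields
$$\Gamma=Y^T(\sigma+\sigma')+O(\sqrt\delta D),\qquad Y^THY=Y^T(\sigma-\sigma')+O(\sqrt\delta D). \tag{3.3}$$
Apply (2.2) to $Y$ and discard the entries of $HY$ outside $J$. This gives
$$\sum_{j\in J}\big[Y_j^2+(\sigma_j-\sigma_j')^2\big]\le\Lambda\,Y^THY+O(\sqrt\delta D), \tag{3.4}$$
where from now on $Y_j$ denotes the $j$th entry of $Y$.

*Step 3: an inequality from the individual steps.* On $\tau_k$ we have $s_{k+1}=-\xi_k-\beta H\Delta_k$. Lemma 2.1 at time $k+1$, with $I=\tau_k$, gives
$$(|\tau_k|+|\tau_{k+1}|)\rho_{k+1}^2\le\|\xi_k\|^2+\|\eta_{k+1}\|^2+O(\delta G_k).$$
Sum over $k$, and use (2.3), (3.2) and $|\tau_a|+\|\eta_{a'}\|^2=O(\delta D)$. We obtain
$$\sum_k\big(2|\tau_k|+\|d_k\|^2\big)\le\Lambda\Gamma+O(\sqrt\delta D).$$
Let $\ell_j\ge1$ be the number of times that $j\in J$ is selected. By the Cauchy–Schwarz inequality,
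$$\sum_{j\in J}\Big(2\ell_j+\frac{Y_j^2}{\ell_j}\Big)\le\Lambda\Gamma+O(\sqrt\delta D). \tag{3.5}$$

*Step 4: conclusion.* Add $\nu$ times (3.5) to (3.4). Lemma 3.1 and (3.3) then give
$$\Lambda_*(\nu\Gamma+Y^THY)\le\Lambda(\nu\Gamma+Y^THY)+O(\sqrt\delta D).$$
Hence $(\Lambda_*-\Lambda)\nu D/3\le O(\sqrt\delta D)$. Since $\Lambda<\Lambda_*$ and $D>0$, this is impossible for small $\delta$. ∎

**Theorem 3.1.** *Let $K<K_*$, let $\delta$ be as in Lemma 3.2, and put $L=\lfloor\log(4nK^2)/\log(1+\delta)\rfloor+1$. If $\operatorname{cond}(A)\le K$ and $0\le\beta\le\delta$, then for all $b$ and $x_0$,*
$$\|x_k-x_\star\|_H^2\le3\,(1-\delta/6)^{\lfloor k/(2L+1)\rfloor}\,\|x_0-x_\star\|_H^2 .$$
*In particular, $T_\beta(n,K)=O(\log n)$.*

*Proof.* It suffices to show that $V_{k+2L+1}\le(1-\delta/6)V_k$ for every $k$. Suppose this fails for some $k$. Put $c=k+L$ and
$$D_i=\sum_{l=c-i}^{c+i}G_l,\qquad 0\le i\le L .$$
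Lemma 2.2 gives $D_L<\delta V_k/2\le\delta V_a$ for $k\le a\le k+2L$. Thus Lemma 3.2 applies with $a=c-i$ and $a'=c+i$, and gives $D_i-D_{i-1}\ge\delta D_{i-1}$ for $1\le i\le L$. Therefore
$$V_k>D_L\ge(1+\delta)^LG_c\ge\frac{(1+\delta)^LV_k}{4nK^2}>V_k ,$$
a contradiction. ∎

The logarithm is necessary for every $K>1$, and tuning $\beta$ does not remove it. The example is a radial version of the Laplacian of a regular tree.

**Theorem 3.2.** *Let $R\ge4$ be an integer and $n\ge400$. There is a problem with*
$$\operatorname{cond}(A)\le\frac{\sqrt R+1}{\sqrt R-1}$$
*on which $f_k>f_0/2$ for all $k\le\log(n/400)/\log R$ and all $\beta\in[0,1-1/R]$.*

*Proof.* Put $L=\lfloor\log(n/400)/\log R\rfloor$. Take disjoint sets $S_0,\dots,S_L$ with $|S_i|=R^i$, and let $u_i=\mathbf 1_{S_i}$ and $u_{-1}=u_{L+1}=0$. Define
$$Hu_i=u_i-\frac{u_{i+1}+R\,u_{i-1}}{R+1},$$
and let $H$ be the identity on the orthogonal complement of the $u_i$. In the basis $u_i/\|u_i\|$, the matrix is symmetric tridiagonal, with diagonal entries $1$ and off-diagonal entries $-\sqrt R/(R+1)$. This gives the condition number bound.

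Let $h=1+1/R$ and $s_0=\mathbf 1+u_0/R$. We claim that, for $k\le L$, the vector $s_k$ equals $h$ on $S_k$, takes values in $[0,1]$ on the earlier sets, and equals $1$ elsewhere. Such a vector satisfies
$$\|s_k\|^2-n\ge R^k(h^2-1)-\sum_{i<k}R^i>0 .$$
Hence $\tau_k=S_k$, $\alpha_k=1$ and $Hd_k=hu_k-u_{k+1}/R-u_{k-1}$.

Now follow the value on $S_i$ under (2.1).

- If $i\ge1$, step $i-1$ raises it to $h$, and step $i$ lowers it to $\beta/R$. The later increments are $\beta^l(1-\beta)(1-\beta/R)$ for $l\ge0$, so it increases towards $1$.
- If $i=0$, it first falls to $0$. The later increments are $\beta^l(1-\beta h)$, and their sum $1-\beta/(R(1-\beta))$ lies in $[0,1]$.

The claim follows by induction. Finally, $\|s_k-s_0\|^2\le3R^L\le3n/400$, $\|s_0\|^2\ge n$ and $\operatorname{cond}(A)\le3$. Thus (2.4) gives $f_k>f_0/2$. ∎

Without momentum, this example also has the right order as $K\to1$.

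**Theorem 3.3.** *Fix $K_0<K_*$. Uniformly for $1<K\le K_0$ and $n\ge2$,*
$$T_0(n,K)=\Theta\Big(1+\frac{\log n}{\log\frac{K+1}{K-1}}\Big).$$

*Proof.* The lower bound follows from $T_0\ge1$ and Theorem 3.2 with $R=\lceil(K+1)^2/(K-1)^2\rceil$.

For the upper bound, put $t=(K-1/K)/2$. By Theorem 3.1, we may assume $t\le c_0$ for a small absolute constant $c_0$. We claim that
$$\theta_{k-1},\theta_k,\theta_{k+1}\le c_0\quad\Longrightarrow\quad\theta_k\le t\max(\theta_{k-1},\theta_{k+1}). \tag{3.6}$$
Let $E_k=\|\eta_k\|$ and $P_k=\|(|s_k|-\rho_k\mathbf 1)_+\|$, with the modulus and positive part taken entrywise. By (2.3), $\|\xi_k\|\le tE_k$. From $s_{k+1}=s_k-\eta_k-\xi_k$ we get
$$|\rho_{k+1}-\rho_k|\le(\sqrt{\theta_k}+t)E_k/\sqrt n,\qquad |s_{k+1,j}|\le\rho_k+|\xi_{k,j}| .$$
Since $|\tau_{k+1}|\le n\theta_{k+1}$, it follows that
$$P_{k+1}\le\big(2t+\sqrt{\theta_k\theta_{k+1}}\big)E_k .$$
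The same bounds hold with $k-1$ in place of $k$. In particular, the three thresholds are comparable.

We have $E_k^2\le2|\tau_k|\rho_k^2+2P_k^2$, and Lemma 2.1 gives
$$|\tau_k|\rho_{k+1}^2\le t^2E_k^2+E_{k+1}^2-|\tau_{k+1}|\rho_{k+1}^2\le t^2E_k^2+2P_{k+1}E_{k+1}.$$
Combining these estimates and dividing by $n\rho_k^2$, we obtain, with $C$ absolute,
$$\theta_k\le C\big(t^2\theta_k+t\sqrt{\theta_k\theta_{k+1}}+\theta_k\theta_{k+1}+t^2\theta_{k-1}+\theta_k\theta_{k-1}^2\big).$$
For small $c_0$, this implies $\theta_k\le C't^2\max(\theta_{k-1},\theta_{k+1})$, and hence (3.6).

If $\theta_l\le c_0$ whenever $|l-k|\le L$, then iterating (3.6) gives $1/n\le\theta_k\le t^L$. Thus, until the method terminates, every $O(1+\log n/\log(1/t))$ consecutive steps include one with $\theta_l>c_0$. By (2.2), that step multiplies $f_l$ by at most $1-c_0/K^2$. The bound follows because $(K+1)/(K-1)\le3/t$. ∎

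## 4 The linear regime and its analysis

The constant $1+\sqrt2$ comes from the matrix
$$\begin{pmatrix}1&-1\\-1&3\end{pmatrix},$$
whose eigenvalues have ratio $(1+\sqrt2)^2$. An exact line search along the residual takes $(1,1)$ to $(1,-1)$, and a second one takes $(1,-1)$ to $\frac13(1,1)$. The first step reduces the error without changing the modulus of either residual entry. We couple many such systems so that they take the first step one after another, and then take the second step together.

**Theorem 4.1.** *For every $K_0>1+\sqrt2$ there are constants $C$ and $n_0$ with the following property. For all $K\ge K_0$ and $n\ge n_0$, there is a problem with $\operatorname{cond}(A)\le K$ on which the method with $\beta=0$ satisfies*
$$\lim_{k\to\infty}f_k^{1/k}\ge\exp\Big(-\frac{C}{nK^2}\Big).$$
*Its blocks repeat with a period of at least $n/C$, and all but one block in each period have size at most $C$. Consequently, $T_0(n,K)=\Theta(nK^2)$.*

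*Proof.* We use an integer $p\ge31$ and a number $q\in[1/3,1)$, both chosen at the end. Constants in $O(\cdot)$ are absolute.

Put $N=\lfloor n/(2p+30)\rfloor$. Split the indices into sets $S_0,\dots,S_{N-1}$ of size $2p$, with union $B$, and a remainder $Z$. For large $n$, the size $r=|Z|$ satisfies $30N\le r\le31N$. Choose $M_k\subset S_k$ of size $p$, and an index $j_k\in M_k$. Write $u_k=\mathbf 1_{S_k}$, with the conventions $u_N=0$ and $e_{j_{-1}}=0$.

*Step 1: the trajectory.* For $0\le k<N$, define
$$\bar v_k=2\cdot\mathbf 1_{M_k}+\frac{u_k-u_{k+1}}p-2e_{j_{k-1}},\qquad \bar s_0=\mathbf 1_B+\frac{u_0}p,\qquad \bar s_{k+1}=\bar s_k-\bar v_k .$$
For $k<N$, the vector $\bar s_k$ equals $1+1/p$ on $S_k$ and $\pm1$ elsewhere on $B$. Moreover, $u_k^T\bar s_{k+1}=0$, and $\sigma=\bar s_N+\mathbf 1_Z$ is a vector of signs. Direct calculation gives
$$u_l^T\bar v_k=\begin{cases}2p+2,&l=k,\\-2,&|l-k|=1,\\0,&\text{otherwise.}\end{cases} \tag{4.1}$$

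The entries on $Z$ will make the prescribed data symmetric. Put
$$\omega_k=u_k^T(q\bar s_0-\sigma),\qquad \alpha_*=\frac1n\sum_{k<N}\omega_k,\qquad z_k=\frac1{\alpha_*}\sum_{l<k}\omega_l-\sigma^T\bar s_k .$$
We have $|\omega_k-2pq|\le2$. This gives $\alpha_*=q+O(1/p)$ and
$$\Big|\frac{\omega_k}{\alpha_*}-\frac nN\Big|\le\frac nN\cdot\frac6{p-3}\le21 .$$
Also $|\sigma^T\bar v_k+2p|\le5$ and $n/N=2p+r/N$. Hence
$$4\le z_{k+1}-z_k\le57,\qquad z_0=-2(N-1)-2/p\ge-r,\qquad z_N=r .$$

Define $s_k=\bar s_k$ on $B$. On the $i$th index of $Z$, let $s_k$ be $z_k+r-2i+1$, clipped to $[-1,1]$. These entries are nondecreasing in $k$, they sum to $z_k$, and at most one of them differs from $\pm1$. With $v_k=s_k-s_{k+1}$, we have
$$s_N=\sigma,\qquad \sigma^Ts_0=0,\qquad \alpha_*\sigma^Tv_k=-\omega_k=u_k^T(\sigma-qs_0). \tag{4.2}$$

For $k<N$, we have $\|s_k\|^2\ge n+3$. Thus $1<\rho_k<1+1/p$, and the rule selects exactly $S_k$. At $s_N$ it selects every index.

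*Step 2: the interpolation data.* The vectors $u_0,\dots,u_{N-1},\sigma$ are linearly independent. Define $\Phi$ on their span by
$$\Phi u_k=v_k,\qquad \Phi(\alpha_*\sigma)=\sigma-qs_0 .$$
This map is symmetric by (4.1) and (4.2).

Let $H$ be any positive definite extension of $\Phi$. Since $u_k^Ts_{k+1}=0$ and $\sigma^Ts_0=0$, the steps $u_k$ and $\alpha_*\sigma$ are exact line searches. The method therefore generates
$$s_0,\ s_1,\ \dots,\ s_N,\ qs_0,\ qs_1,\ \dots,\qquad\text{with}\quad f_{k+N+1}=q^2f_k. \tag{4.3}$$

*Step 3: the condition number.* Put $X=\mathbf 1_B+\alpha_*\sigma$, so that $\Phi X=(1-q)s_0$. Every vector in the domain of $\Phi$ has the form $y=\sum_kc_ku_k+c_*X$. Let $c=(c_0,\dots,c_{N-1})$ and
$$Q=2p\sum_k\big[c_k^2+2(1-q)c_kc_*+(1-q)c_*^2\big].$$
Since $1-\sqrt{1-q}\ge1/6$,
$$p\|c\|^2+(1-q)pNc_*^2\le3Q. \tag{4.4}$$

Set $w=\mathbf 1_B-2\sum_k\mathbf 1_{M_k}$. We compare $y$ and $\Phi y$ with
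$$y^0=\sum_kc_ku_k+c_*(\mathbf 1_B+qw),\qquad v^0=2\sum_kc_k\mathbf 1_{M_k}+(1-q)c_*\mathbf 1_B .$$
Expanding the squares on each $S_k$ gives the identity
$$q\|v^0\|^2+(1-q)\|y^0\|^2=(1+q)Q. \tag{4.5}$$

The matrix with columns $v_k-2\cdot\mathbf 1_{M_k}$ has absolute column sums at most $63$ and absolute row sums at most $3$. Its spectral norm is therefore at most $14$. Furthermore, $\|s_0-\mathbf 1_B\|$ and $\|X-\mathbf 1_B-qw\|$ are $O(\sqrt N)$. By (4.4),
$$\|\Phi y-v^0\|+\sqrt{1-q}\,\|y-y^0\|=O\big(\sqrt{Q/p}\big). \tag{4.6}$$

By symmetry,
$$y^T\Phi y=\sum_{k,l}c_kc_l\,u_k^Tv_l+2(1-q)c_*\sum_kc_k\,u_k^Ts_0+(1-q)c_*^2\,X^Ts_0 .$$
Here $u_0^Ts_0=2p+2$, $u_k^Ts_0=2p$ for $k>0$, and $X^Ts_0=2pN+2$. With (4.1) and (4.4), this gives $y^T\Phi y=(1+O(1/p))Q$.

Combining this with (4.5) and (4.6), we find an absolute constant $C_1$ such that, for large $p$,
$$q\|\Phi y\|^2+(1-q)\|y\|^2\le(1+C_1p^{-1/2})(1+q)\,y^T\Phi y .$$
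Lemma 2.3, with $\mu^2=(1-q)/q$, provides an extension with $\operatorname{cond}(A)\le K$ if
$$K+\frac1K=(1+C_1p^{-1/2})\frac{1+q}{\sqrt{q(1-q)}}. \tag{4.7}$$

*Step 4: the parameters.* The last fraction in (4.7) equals $2\sqrt2$ at $q=1/3$ and tends to infinity as $q\to1$. Since $K_0+1/K_0>2\sqrt2$, we can fix $p$, depending only on $K_0$, so that (4.7) has a solution $q\in[1/3,1)$ for every $K\ge K_0$. This solution satisfies $1-q=O(K^{-2})$.

By (4.3), $\lim f_k^{1/k}=q^{2/(N+1)}$, which proves the rate. The bound $f_k\le2^{-\lfloor k/T_0\rfloor}f_0$ now gives $T_0=\Omega(nK^2)$. Lemma 2.2 gives the matching upper bound. ∎

**Remark 4.1.** The ties at $s_N$ are inessential. Append a coordinate with zero residual that is decoupled from the others. The selected blocks are unchanged, and every comparison with the threshold becomes strict.

A different coupling handles momentum.

**Theorem 4.2.** *For each $\beta\in(0,1)$ there are $K_\beta<\infty$ and $c_\beta>0$ such that $T_\beta(n,K_\beta)\ge c_\beta n$ for all large $n$. Moreover, $K_\beta=1+\sqrt2+O(\beta)$ as $\beta\to0$.*

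*Proof.* The decreasing function $\phi(z)=\beta^2/z+\beta-\beta^2$ equals one at
$$z_*=\frac{\beta^2}{1-\beta+\beta^2}\in(0,1).$$
Choose an integer $p$ and multiples $z_\pm$ of $1/p$ such that
$$0<z_-<z_*<z_+<1,\qquad |\phi(z_\pm)-1|\le\beta/2 .$$

Set $\lambda_{-1}=0$, $\lambda_0=1$, $z_0=0$, $h_0=1+\beta$ and $\pi_0=1/h_0$. For $k\ge1$, take $z_k=z_+$ if $\lambda_{k-1}\ge1$, and $z_k=z_-$ otherwise. Put
$$\lambda_k=\phi(z_k)\lambda_{k-1},\qquad \pi_k=\frac{\beta^2\lambda_{k-1}}{z_k},\qquad h_k=1+\frac{z_k}\beta .$$
By induction, $|\lambda_k-1|\le\beta/2$. For $k\ge1$ we have $\beta^2/z_k=\phi(z_k)-\beta+\beta^2\ge7/16$. Thus $z_k=O(\beta^2)$, and both $h_k$ and $\pi_k$ are $1+O(\beta)$, uniformly in $k$. The definitions give
$$\pi_k(h_k-z_k)=\lambda_k,\qquad \pi_kz_k=\beta^2\lambda_{k-1},\qquad \pi_{k+1}(h_{k+1}-1)=\beta\lambda_k. \tag{4.8}$$

Take disjoint sets $S_0,\dots,S_N$ of size $2p$, where $N+1=\lfloor n/(2p)\rfloor$. Let $w_k$ be a vector of signs on $S_k$ with mean $z_k$, extended by zero. Define $s_k$ to be $w_l$ on $S_l$ for $l<k$, to be $h_k$ on $S_k$, and to be $1$ elsewhere. Since $h_k>1$, the rule selects exactly $S_k$ at $s_k$.

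For $0\le k<N$, put
$$d_k=\pi_k\mathbf 1_{S_k},\qquad v_k=s_k-s_{k+1},\qquad \Phi d_k=v_k-\beta v_{k-1},$$
with $v_{-1}=0$. By (4.8), $d_l^Tv_k/(2p)$ equals $\lambda_k$ for $l=k$, equals $-\beta\lambda_k$ for $l=k+1$, and vanishes otherwise. Hence $\Phi$ is symmetric, and
$$d_k^T\Phi d_k=2p(\lambda_k+\beta^2\lambda_{k-1})=d_k^Ts_k .$$
Thus, for any positive definite extension $H$ of $\Phi$, each $d_k$ is the exact line search step and (2.1) holds.

For $y=\sum_{k<N}c_kd_k$, with $c_N=0$,
$$y^T\Phi y=2p\sum_{k<N}\lambda_k(c_k-\beta c_{k+1})^2\ge p(2-\beta)(1-\beta)^2\|c\|^2 .$$
Moreover,
$$v_k=(\mathbf 1_{S_k}-w_k)+(h_k-1)\mathbf 1_{S_k}-(h_{k+1}-1)\mathbf 1_{S_{k+1}},$$
and $\|\mathbf 1_{S_k}-w_k\|^2\le4p$. Therefore
$$\|\Phi y\|^2+2\|y\|^2\le8p\,(1+O(\beta))\|c\|^2 .$$
Lemma 2.3 applies with $\mu=\sqrt2$. It gives a finite $K_\beta$, independent of $n$, with $K_\beta+1/K_\beta=2\sqrt2+O(\beta)$ as $\beta\to0$.

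Finally, $\|s_k-s_0\|^2=O(p(k+1))$ and $\|s_0\|^2\ge n$. By (2.4), $f_k>f_0/2$ for $k\le c_\beta n$ when $n$ is large. ∎

Theorems 3.1, 3.2 and 4.2, together with Lemma 2.2, prove the last column of the table in Section 1.

## 5 Relation to the test problems

The constructions above are exact, and no proof relies on computation. Two examples place the results in context.

**Example 5.1.** For a large Gaussian matrix with fixed $m/n>1$, the condition number is close to $(1+\sqrt{n/m})/(1-\sqrt{n/m})$. Table 1 of [7] has $m/n=10$, which gives about $1.92<K_*$. Table 2 has $m/n=5$, which gives about $2.62>1+\sqrt2$. The two tables therefore lie on opposite sides of the transition. Without momentum, every matrix as well conditioned as those in Table 1 needs only $O(\log n)$ iterations per digit. Some matrices as well conditioned as those in Table 2 need $\Omega(n)$. For such condition numbers, fast convergence requires some further property of the problem.

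**Example 5.2.** Suppose the squared threshold is lowered to $\vartheta\|s_k\|^2/n$ with $\vartheta<1$. Then $\theta_k\ge1-\vartheta$, which is the bulk criterion of Dörfler [12]. Without momentum, $O(K^2/(1-\vartheta))$ iterations per digit then suffice. If $\vartheta>1$, the block can be empty. The rule of [7] is the borderline case, and an arbitrarily small fixed reduction of its threshold removes the factor $n$ in Theorem 4.1.

## 6 Conclusion

For zero or small fixed momentum, the worst-case iteration count of mADBCD grows like $\log n$ when $1<K<K_*$ and like $n$ when $K>1+\sqrt2$. In the first range, the progress along any slow stretch is controlled by its two ends, so the stretch must be short. In the second range, sign changes allow a block of bounded size to pass through the coordinates while the residual keeps nearly constant modulus.

We do not claim that either endpoint is optimal, and we have not proved that a single critical condition number separates the two regimes. It also remains open whether the logarithmic upper bound extends to the larger momentum parameters used in the experiments of [7].
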